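# How Short Is the Minimal Sequence of Cumulative Tasks? A Square-Root Law for Nudging

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal nudging finds the gain of an average-reward semi-Markov decision process to accuracy $\varepsilon$ by solving $O(L)$ cumulative-reward tasks, where $L=\log_2(D/\varepsilon)$ and $D$ bounds the expected reward of an episode. This paper determines how far any other gain update can improve on that count. For $n$ states and $m$ actions per state, let $N=n^2m$. If each call reports the value and cost of a nudged-optimal policy, the minimax number of calls is
$$\Theta\big(\min\{L,\ \sqrt{NL},\ Nn\log m\}\big),$$
except in the window $N<L<N\log^2N$, where a factor of at most $\log N$ remains open. In particular, the exact gain takes $\Theta(n^3m\log m)$ calls. The lower bounds hold for randomized rules and unit action costs. The upper bounds are deterministic and read only the nudged value of the recurrent state.

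**Keywords:** Average Rewards, Semi-Markov Decision Processes, Oracle Complexity, Lower Bounds.

## 1. Introduction

Imagine that you want to know how much a repeated game pays per move under the best play, and that you cannot inspect its rules. You can, however, consult an expert. You name a fee to be charged for every move, and the expert tells you the best expected profit of one match under that fee. A positive profit means that the fee is below the earning rate, and a negative one means that it is above. Each question therefore yields one binary digit of the rate.

But the answers are real numbers and the game is finite. After a while they may reveal enough about the game for each question to yield many digits, or all of them. When does this start, and how long can a well-designed game postpone it?

These questions are the calls made by *optimal nudging* (Uribe Muriel, Lozano and Anderson, 2015). That method fixes a tentative gain, hands the resulting cumulative-reward task to a black box, and chooses each gain to minimize the uncertainty left after one call. It obtains $L$ digits in $O(L)$ calls. Its authors exhibit a configuration in which one call barely does better than halving the uncertainty. They do not show that a task can sustain this over many calls.

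We bound the length of the whole sequence, over all update rules. There are three regimes, governed by the number $N=n^2m$ of transition probabilities.

| Digits required | Calls necessary and sufficient |
|---|---|
| $L\le N$ | $\Theta(L)$ |
| $N\log^2N\le L\le Nn^2\log^2m$ | $\Theta(\sqrt{NL})$ |
| $L\ge Nn^2\log^2m$, or the exact gain | $\Theta(Nn\log m)$ |

Thus the bound of optimal nudging cannot be improved until one asks for more digits than the task has transition probabilities. Shortly after that, the cost grows only as the square root of the number of digits. It stops growing only when the number of calls exceeds the number of unknown parameters by a factor of order $n\log m$.

We also show that a rule that reads the entire returned policy still needs $\Omega(\min\{L,N\})$ calls, and that $O(N\log n)$ calls then give the exact gain.

Section 2 defines the problem and Section 3 reviews earlier work. Section 4 builds the hard tasks. Section 5 gives the matching rules and the main theorem, and Section 6 lists what remains open. Two longer proofs are in the appendices.

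## 2. Problem Definition

Throughout, $\log$ has base two, $z_+=\max\{z,0\}$, and all implied constants are absolute.

### 2.1 Tasks

A *task* has at most $n$ states and at most $m\ge2$ actions in each, with transition probabilities $\mathcal P(s'|s,a)$, rewards $r(s,a)$ and costs $k(s,a)$. Policies are stationary and deterministic. A recurrent state $s_I$ is reached with probability one from every state under every policy.

Following Bertsekas (1998), an episode starts at $s_I$ and ends at the first return. Let $v^\pi$ and $c^\pi$ be its expected reward and cost under $\pi$. As in the analysis of optimal nudging, we assume
$$c^\pi\ge1,\qquad |v^\pi|\le D,\qquad \rho^*=\max_\pi v^\pi/c^\pi\ge0 .$$
The cumulative task with rewards $r-\rho k$ has optimal value
$$h(\rho)=\max_\pi\,(v^\pi-\rho c^\pi).$$
This function is strictly decreasing, and its zero is the optimal gain $\rho^*\in[0,D]$.

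### 2.2 Nudging Rules

A *rule* knows $n,m,D,\varepsilon$ and must estimate $\rho^*$ to within $\varepsilon$. Write $N=n^2m$ and $L=\log(D/\varepsilon)\ge1$. In a *call*, the rule names a real $\rho$, and the black box finds a policy $\pi$ that is optimal from every state for the rewards $r-\rho k$. There are three kinds of feedback:

- **Value feedback** is the number $h(\rho)$.
- **Point feedback** is the pair $(v^\pi,c^\pi)$, or equivalently the position of $\pi$ in the $w$–$l$ space of optimal nudging.
- **Policy feedback** is that pair together with $\pi$.

Computation between calls is free. The *complexity* is the least worst-case expected number of calls of a randomized rule that succeeds with probability at least $1/2$ on every task, however the black box breaks ties.

**Remark.** The gain update of optimal nudging uses value feedback. Its zero-crossing test compares two policies, but comparing their points gives an equally valid test that fires no later. Lower bounds for point feedback therefore cover the whole method.

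### 2.3 The Gap Function

The *gap function* of a task is
$$U(y)=\min_\pi\frac{\rho^*c^\pi-v^\pi+y}{c^\pi}.$$
It is concave and increasing, with $U(0)=0$. Since $h(\rho)=y$ exactly when $\rho=\max_\pi(v^\pi-y)/c^\pi$,
$$\rho^*=\rho+U(h(\rho)).\tag{1}$$
A rule that knew $U$ would need a single call.

## 3. Overview of Known Bounds and Related Work

### 3.1 Root Finding and Fractional Programming

Minimax search for the zero of a convex function goes back to Gross and Johnson (1959). Wang, Chen and Xia (2026) show that, when slopes are confined to a fixed range, the best deterministic error after $q$ first-order queries is $\exp(-q\log q+O(q))$. This amounts to $\Theta(L/\log L)$ calls. These results put no limit on the size of the function's description, so they do not say what a task with $n$ states can force.

Dinkelbach's (1967) method is a rule with point feedback. For ratios of linear functions on a subset of $\{0,1\}^d$, Radzik (1992) bounded its calls by a polynomial in $d$, and Dadush et al. (2020) obtained $O(d\log d)$ with a look-ahead step. Visit counts in a stochastic task are not zero–one vectors, so these bounds do not apply. Megiddo's (1979) parametric search needs access to the inside of the solver.

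For the general model of Section 2, we know of no published upper bound better than $O(L)$, and of no published lower bound in terms of $n$ and $m$.

### 3.2 Sources of the Techniques

Our clock is a hyperbolic version of the folding construction of Ben-Tal and Nemirovski (2001). Kaul and Végh (2026), building on Allamigeon et al. (2018), embed a similar square-root gadget in a decision process to bound interior point methods from below. Their instance is fixed, whereas ours must hide information from an arbitrary rule.

Several devices come from neural network theory:

- obtaining quadratically many breakpoints from periodic functions (Daubechies et al., 2022);
- extracting many bits from one weight (Bartlett et al., 1998, 2019);
- balancing word length against table size (Vardi et al., 2022);
- writing a network as a difference of convex functions (Zhang et al., 2018).

The additional difficulty here is that answers are exact, so every trace of an unrevealed bit must cancel exactly.

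The upper bounds use halving (Littlestone, 1988), Bézout's inequality (Heintz, 1983), and a relative perturbation argument for Markov chains in the spirit of O'Cinneide (1993).

### 3.3 A Motivating Example

For an integer $K\ge8$ and bits $\sigma_0,\dots,\sigma_{T-1}$, put
$$y_t=K^{-2t},\qquad \chi_t(y)=\min\{K^{-t},K^ty\},\qquad \tau_t=\sum_{t\le t'<T}\sigma_{t'}K^{-t'} .$$
Suppose that $\rho^*=1+\tau_0$ and $U(y)=y+\sum_t\sigma_t\chi_t(y)$. By (1), the answer $y$ to the call $\rho$ solves
$$\rho=1-y-\sum_t\sigma_t\,(K^{-t}-K^ty)_+ .$$
Bit $t$ has no effect unless $y<y_t$. A call below the gain therefore sees that bit only if it is already within about $K^{-t}$ of the gain.

Informally, the square root arises as follows. A task can store $b$ bits in each transition probability, but decoding them forces $\log K$ to be of order $b$. Then $T\approx Nb$ and $L\approx T\log K\approx Nb^2$.

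## 4. Hard Tasks

We describe tasks by circuits, isolate the property that makes a family of circuits hard, and give two such families.

### 4.1 Circuits

A *circuit* is a sequence of gates, the last of which is the output. Each gate computes the minimum of a list of *options*, which are linear combinations of the inputs and earlier gates. The length of the list is the *fan-in*.

A circuit is *positive* if all its coefficients are non-negative. The *weight* of a gate in such a circuit is its value when all inputs equal one and every minimum is replaced by a maximum. The weight of the circuit is that of its output.

A gate of fan-in $f$ can be replaced by a *chain* of $\lceil f/(m-1)\rceil$ gates of fan-in at most $m$. Each link holds up to $m-1$ consecutive options, and every link but the last has one more option that reads the next link. Values and weights are preserved.

Unless stated otherwise, the inputs are $1$ and $y$. A *selection* picks one option per gate and turns the output into a line $u+ey$. A positive circuit computes the minimum of these lines.

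**Lemma 1 (Circuits as tasks).** *Let a positive circuit have at most $G$ gates, fan-in at most $m$ and weight at most $\Phi/2^G$. Suppose its output satisfies $U(0)=0$ and $U(y)\ge y$ for $y\ge0$. For every $\theta>0$ there is a unit-cost task with at most $G+3$ states, whose policies consist of a selection and a choice between* stay *and* play *at $s_I$, such that:*

1. *Staying has $(v,c)=(0,1)$. Playing with the line $u+ey$ has $c=2\Phi/e$ and gain $\theta-u$. In particular $\rho^*=\theta$.*
2. *If $U(y)=\theta-\rho$, then $h(\rho)=\max\{2\Phi y,-\rho\}$, and options that are minimal at $y$ are optimal actions.*

**Proof.** Every line lies above $U$, so it has $e\ge1$. Hence $U$ is an increasing bijection of $\mathbb R$. Gates of weight zero vanish identically and may be deleted.

Give the $g$-th gate the potential $\phi_g=2^g\cdot\mathrm{weight}(g)$, except that the output has potential $\Phi$. Both inputs have potential one. Every option $A=\sum_s w_s\,s$ of gate $g$ then satisfies $\sum_sw_s\phi_s\le\phi_g/2$.

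The states are the gates, the two inputs and an idle state. The input $y$ serves as $s_I$. Staying is a self-loop with reward zero. Every other action moves to the output gate with probability $1/2$. In addition, option $A$ of gate $g$ moves to $s$ with probability $w_s\phi_s/\phi_g$. All remaining probability goes to the idle state. These actions have reward $\theta$, except that the single action at input $1$ has reward $\theta-2\Phi$. Since $e>0$ for every selection, $s_I$ is recurrent.

Let $U(y)=\theta-\rho$. Define $H(s)=2\Phi\,(y-s(y)/\phi_s)$, where $s(y)$ is the value of node $s$, and put $H(\text{idle})=2\Phi y$. Then $H$ vanishes on arrival at $s_I$. For option $A$ of gate $g$,
$$r-\rho+\mathbb E\,H(s')=\theta-\rho+2\Phi y-U(y)-2\Phi\frac{A(y)}{\phi_g}=2\Phi\Big(y-\frac{A(y)}{\phi_g}\Big).$$
The maximum over $A$ is $H(g)$. The left side equals $2\Phi(y-1)$ at input $1$, and it equals $2\Phi y$ at the idle state and for *play*. So $H$ solves the Bellman equation, which proves item 2.

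The same calculation for a fixed selection gives $v-\rho c=2\Phi(\theta-\rho-u)/e$ for every $\rho$. This proves item 1, because the least $u$ is $U(0)=0$. ∎

### 4.2 Ladders

**Definition 2 (Ladder).** Fix integers $K\ge8$ and $T\ge1$, and a set $I\subseteq\{0,\dots,T-1\}$. A *string* is an element of $\{0,1\}^T$ that vanishes outside $I$. A *ladder* assigns to each string $\sigma$ a positive circuit with at most $G$ gates, fan-in at most $m$ and weight at most $K^{4T}$. Its output $U_\sigma$ must satisfy, for $0\le t<T$:

1. $U_\sigma(0)=0$, and $U_\sigma(y)\ge y$ for $y\ge0$.
2. $U_\sigma(y_t)<K^{1-t}$.
3. On $[y_t,\infty)$, the function $U_\sigma-\tau_0$ depends only on $\sigma_0,\dots,\sigma_{t-1}$.

The *canonical selection* at $y$ takes, at each gate, the first option that is minimal on some interval $[y,y+\eta)$ with $\eta>0$. A ladder is *oblivious* if this selection does not depend on $\sigma$ and is the same for all $y<0$.

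**Lemma 3 (Ladders are hard).** *If a ladder has $G\le n-3$ and $G+12T\log K\le L$, then the complexity with point feedback is at least $|I|/6-1$. If the ladder is oblivious, the same holds with policy feedback.*

**Proof.** Apply Lemma 1 with $\theta(\sigma)=1+\tau_0<3$ and $\Phi=2^GK^{5T+1}$. Every selection has $0\le u\le K^{4T}$ and $1\le e\le K^{4T}$. So playing costs at least $2K^{T+1}$, and $D_0=2\Phi K^{4T}$ bounds every $|v^\pi|$. Since $\log(D_0K^T)\le L$, after rescaling the rewards we may assume $D=D_0$ and $\varepsilon\le K^{-T}$. The black box returns the canonical selection and the better action at $s_I$.

Strings that first differ at position $t$ have gains at least $\frac67K^{-t}$ apart. For real $\rho$, let $\hat\sigma(\rho)$ be a string whose gain is nearest to $\rho$. An accurate estimate $\hat\rho$ then has $\hat\sigma(\hat\rho)=\sigma$.

Suppose $\sigma$ first differs from $\hat\sigma(\rho)$ at position $t$. We claim that $\rho$ and the bits up to position $t+1$ determine the answer. This is trivial if $t\ge T-2$. Otherwise, note that $\rho$ lies on the same side of $\theta(\sigma)$ as $\theta(\hat\sigma)$, at distance at least $\frac37K^{-t}>K^{-t-1}$. There are two cases.

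- If $\sigma_t=0$, then $\rho>\theta+K^{-T}$. Playing has nudged value at most $-2K^{T+1}(\rho-\theta)<-\rho$, so the answer is $(0,1)$. The solution of $U_\sigma(y)=\theta-\rho$ is negative.
- If $\sigma_t=1$, then $\rho<\theta$ and playing is optimal. We have $U_\sigma(y)=\theta-\rho>K^{-t-1}$, so $y>y_{t+2}$ by property 2. The equation reads $U_\sigma(y)-\tau_0=1-\rho$. By property 3, the stated bits determine $y$ and the right slope $e$ at $y$. They therefore determine $c=2\Phi/e$ and $v=2\Phi y+\rho c$.

For an oblivious ladder they also determine the policy in both cases. This proves the claim.

Now draw $\sigma$ uniformly. After each call, tell the rule all bits up to position $t+1$, or all of $\sigma$ if $\sigma=\hat\sigma(\rho)$. Given the history, the untold bits in $I$ are independent and uniform. Each disagrees with $\hat\sigma(\rho)$ with probability $1/2$, so a call tells at most $2+1$ new bits of $I$ in expectation.

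Treat the final estimate as one more call. With probability at least $1/2$, all bits have then been told. Hence $3(\mathbb E[\text{calls}]+1)\ge|I|/2$. ∎

### 4.3 One Bit per Transition

Let $\ell_t(y)=K^{-t}+K^ty$. Writing $y=K^{-2t^*}$ for $y>0$,
$$\ell_t(y)=\sqrt y\,\big(K^{t-t^*}+K^{t^*-t}\big).\tag{2}$$
So a minimum of such lines is attained at the index nearest to $t^*$.

**Lemma 4 (Short words).** *For $C\ge2$ and even $R\ge2$ there is an oblivious ladder with $K=8$, $T=RC$, $|I|\ge T/2$ and $G=O(C+R/m)$.*

**Proof.** Let $I$ consist of the positions not divisible by $C$. We compute
$$U_\sigma(y)=y+\sum_{t=0}^Ta_t\chi_t(y),\qquad a_t=\begin{cases}2&\text{if }C\mid t,\\ \sigma_t&\text{otherwise.}\end{cases}$$
Property 1 is clear. Property 2 follows from $\chi_{t'}(y_t)=K^{-t-|t-t'|}$. Property 3 holds because $\chi_{t'}=K^{-t'}$ on $[y_t,\infty)$ for $t'\ge t$. It remains to find a small circuit.

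*Periodic gates.* Let $E$ and $O$ be the minima of $\ell_{iC}$ over the even and the odd $i\in[0,R]$. For $0<j<C$, define
$$\alpha_j=\frac{K^{C-j}+K^{j-C}}{K^C-K^{-C}}\le3K^{-j},\qquad X_j=\min\{\alpha_jE,\ \alpha_{C-j}O\}.$$
Call $[y_{(i+1)C},y_{iC}]$ the $i$-th cell. On a cell, (2) shows that $E$ and $O$ are the lines indexed by its two ends. Substitution gives
$$\alpha_jE-\alpha_{C-j}O=\pm(K^{-t}-K^ty),$$
where $t$ is the index in the cell at distance $j$ from the even end. The difference is negative near the even end and positive near the odd end. So $X_j$ has one kink inside each cell and none at the cell boundaries. It equals $\alpha_j\ell_0$ for $y\ge1$ and $\alpha_j\ell_T$ for $y\le y_T$. Therefore
$$X_j=\alpha_j(K^{-T}+y)+\sum_{0<t<T,\ t\equiv\pm j\ (\mathrm{mod}\ 2C)}\chi_t .$$

*One option per cell.* Let $j(t)$ be the distance from $t$ to $2C\mathbb Z$. The function $\sum_{iC<t<(i+1)C}\sigma_tX_{j(t)}$ has the form $\bar\alpha(K^{-T}+y)+\sum_ta'_t\chi_t$. Here $0\le\bar\alpha\le1$ and $a'_t\in\{0,1\}$, with $a_t'=a_t$ inside cell $i$ and $a'_t=0$ at multiples of $C$. Define $U_i$ by adding to this function the line
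$$\Big[\sum_{t\ge(i+1)C}(a_t-a'_t)K^{-t}-\bar\alpha K^{-T}\Big]+\Big[1-\bar\alpha+\sum_{t\le iC}(a_t-a'_t)K^t\Big]y .$$
Then $U_i=U_\sigma$ on cell $i$. Both brackets are non-negative, since the largest term of each sum has coefficient 2 and all other coefficients are at least $-1$.

Let $U_{-1}$ and $U_R$ be the affine pieces of $U_\sigma$ on $[1,\infty)$ and $(-\infty,y_T]$, regarded as cells $-1$ and $R$. The output gate has the options $U_{-1},\dots,U_R$, in this order.

*The correct option is minimal.* Let $t=iC$. Near $y_t$ we have $U_i-U_{i-1}=2(K^ty-K^{-t})$. For $y\ge0$, a kink $y_{t'}$ between $y_t$ and $y$ changes this difference by at most
$$|K^{t'}y-K^{-t'}|\le K^{-|t'-t|}\,|K^ty-K^{-t}|.$$
Hence $U_i-U_{i-1}$ has the sign of $y-y_{iC}$. For $y\ge0$ inside a cell, the options thus decrease strictly up to the option of that cell and increase strictly afterwards.

For $y<0$, the option $U_R$ is strictly least. It has intercept zero and slope at least $2K^T$, whereas the others are affine there with non-negative intercept and slope at most $1+2\sum_{t<T}K^t$.

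So the output is $U_\sigma$, and the canonical choice in every link of its chain is independent of $\sigma$. No other gate involves $\sigma$. All choices are constant for $y<0$, where $\ell_t$ decreases in $t$. Finally, $E$ and $O$ have weight at most $2K^T$, and $\sum_j\alpha_j\le3/7$. The added lines have intercept at most 3 and slope at most $3K^T$, so the weight is below $K^{4T}$. ∎

### 4.4 Many Bits per Transition

The output gate above stores one bit in each coefficient. The next ladder stores a word of $b$ bits in each, and decodes the current word with a shared group of gates. Put
$$\kappa=\max\{1,\lfloor\tfrac12\log m\rfloor\},\qquad q=2^\kappa,$$
so that $\kappa q\le m$ and $\frac14\log m\le\kappa\le\log m$.

**Lemma 5 (Long words).** *For positive integers $R,C,d$ and $b=d\kappa$, there is a ladder with*
$$|I|=T=RCb,\qquad G=O(C+d+R/m),\qquad \log K=O(b+\log(RC)).$$

The proof is in Appendix A.

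## 5. Complexity of Nudging

We now give two rules that match these constructions.

### 5.1 The Square-Root Rule

Although a task has arbitrary real parameters, few bits suffice to describe its gap function to a given relative accuracy.

**Lemma 6 (Types).** *Let $D=1$ and $0<\delta\le1/2$. The tasks can be divided into $2^{O(N\log(NL/\delta))}$ types so that the gap functions $U,U'$ of any two tasks of the same type satisfy*
$$|U'(y)-U(y)|\le\delta\,(U(y)+\varepsilon)\qquad(0\le y\le1).$$

The proof is in Appendix B. Rescale so that $D=1$, and fix one representative task of each type.

> **Algorithm 1 (Median nudging).** Set $\delta=2^{-b-2}$ and $[P,Q]=[0,1]$. All types are initially live. While $W=Q-P>\varepsilon$:
>
> 1. Call at $P$. Each live type predicts $P+U'(h(P))$, where $U'$ is the gap function of its representative.
> 2. Let $p$ be a median prediction. Call at $p-2\delta W$ and at $p+2\delta W$.
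> 3. If the signs place $\rho^*$ in the closed interval between these two points, intersect $[P,Q]$ with that interval.
> 4. Otherwise, discard the types that predict at most $p$ if $\rho^*>p$, and those that predict at least $p$ if $\rho^*<p$.
>
> Return $P$.

**Lemma 7.** *With $b=\lceil\sqrt{L/N}\rceil$, Algorithm 1 finds the gain to within $\varepsilon$ in $O(\sqrt{NL}+N\log N)$ calls with value feedback.*

**Proof.** The interval always contains $\rho^*$, so $0\le h(P)\le h(0)\le1$. By (1), $U(h(P))\le W$. By Lemma 6, the true type predicts within $2\delta W$ of $\rho^*$, so it is never discarded.

Each round either divides the width by at least $2^b$ or discards at least half of the live types. The number of rounds is therefore at most
$$\lceil L/b\rceil+O\big(N(b+\log(NL))\big).$$
The claim follows from $N\log L\le N\log N+O(\sqrt{NL})$. ∎

### 5.2 Exact Termination

We use Bézout's inequality in the following form (Heintz, 1983). Let $Z\subseteq\mathbb C^M$ be an irreducible variety, and let $F$ be a polynomial of degree at most $\Lambda$ that does not vanish identically on $Z$. Then the irreducible components of $Z\cap\{F=0\}$ have smaller dimension than $Z$, and their degrees sum to at most $\Lambda\deg Z$.

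**Lemma 8.** *A deterministic rule finds $\rho^*$ exactly in $O(Nn\log m)$ calls with value feedback, and in $O(N\log(2n))$ calls with policy feedback.*

**Proof.** Pad the task with duplicate actions and unreachable states. It is then a point of $\mathbb C^M$, with $M\le2N$, whose coordinates are the rewards, the costs and the probabilities of moving to states other than $s_I$. By Cramer's rule, $v^\pi=V_\pi/B_\pi$ and $c^\pi=C_\pi/B_\pi$ for polynomials of degree at most $n$, where $B_\pi$ is nonzero at every task.

The rule keeps a list of irreducible varieties, starting with $\mathbb C^M$. Each contains some task, and one contains the true task. With $\Lambda=nm^n$, give $Z$ the *mass* $(2\Lambda)^{\dim Z}\deg Z$.

Call $\pi$ *frozen* on $Z$ if the rational functions $v^\pi$ and $c^\pi$ are both constant on $Z$. If $\pi$ is not frozen, then $v^\pi-\rho c^\pi$ is constant on $Z$ for at most one $\rho$, which we call *exceptional*. Let $p_Z$ be the maximum of zero and the gains of the frozen policies. Every task in $Z$ has optimal gain at least $p_Z$.

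In each round, call at a mass-weighted median $p$ of the numbers $p_Z$. If $h(p)=0$, stop. If $h(p)<0$, discard every $Z$ with $p_Z\ge p$, which removes at least half the mass.

If $h(p)>0$, consider the varieties with $p_Z\le p$. They carry at least half the mass, and their frozen policies have $v^\pi-pc^\pi\le0$. Choose a non-exceptional $p'<p$ so close to $p$ that these policies have $v^\pi-p'c^\pi<h(p)$. Call at $p'$, obtaining $y>h(p)$. If the true task lies in such a $Z$, its optimal policy at $p'$ is not frozen. The task is therefore a zero of
$$F=\prod_{\pi\text{ not frozen on }Z}(V_\pi-p'C_\pi-yB_\pi).$$
No factor vanishes identically on $Z$, so by irreducibility neither does $F$. Also $\deg F\le\Lambda$. Replace each such $Z$ by the components of $Z\cap\{F=0\}$ that contain a task. By Bézout's inequality, this at least halves its mass.

Every round that does not stop multiplies the total mass by at most $3/4$. The mass starts at $(2\Lambda)^M$ and never falls below one, so there are $O(M\log(2\Lambda))=O(Nn\log m)$ rounds.

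With policy feedback, use only the factor of the returned policy, and discard $Z$ if that policy is frozen on it. Then $\Lambda=n$ suffices. ∎

### 5.3 The Minimal Number of Calls

**Theorem 9.** *Let $m\ge2$, and let $n$ and $L$ exceed a sufficiently large absolute constant.*

1. *With value or point feedback, the complexity is*
$$\Theta\big(\min\{L,\ \sqrt{NL},\ Nn\log m\}\big)$$
*whenever $L\le N$ or $L\ge N\log^2N$. In between, it is $\Omega(N)$ and $O(N\log N)$.*
2. *With value or point feedback, the exact gain takes $\Theta(n^3m\log m)$ calls.*
3. *With policy feedback, the complexity is $\Omega(\min\{L,N\})$ and $O(\min\{L,N\log n\})$.*

**Proof.** The upper bounds come from bisection and Lemmas 7 and 8. For the lower bounds, fix a sufficiently small absolute constant $\gamma>0$.

In Lemma 4, take $C=\lfloor\gamma\min\{n,L/2\}\rfloor$, and let $R$ be the largest even integer not exceeding $\gamma\min\{nm,L/C\}$. Then $G=O(\gamma n)$, $G=O(T)$ and $T\le\gamma L$, so Lemma 3 applies. Since $T=\Omega(\min\{L,N\})$, this lower bound holds for all three kinds of feedback.

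Now let $L\ge N\log^2N$, and put $\beta=\sqrt{L/N}\ge\log N\ge\kappa$. In Lemma 5, take
$$C=\lfloor\gamma n\rfloor,\qquad R=Cm,\qquad d=\min\{C,\lfloor\beta/\kappa\rfloor\}.$$
Again $G=O(\gamma n)$ and $G=O(T)$. Moreover $T\le\gamma^2N\beta$ and $\log K=O(\beta)$, so $T\log K=O(\gamma^2L)$. Lemma 3 applies, and
$$T=\Omega\big(N\min\{\beta,n\log m\}\big)=\Omega\big(\min\{\sqrt{NL},Nn\log m\}\big).$$
Taking $L$ large gives the lower bound in item 2. ∎

## 6. Conclusions and Future Work

Up to a constant factor, optimal nudging makes the fewest possible calls as long as the number of digits sought is at most the number of transition probabilities. At much higher accuracy its bound can be replaced by $\sqrt{NL}$, and eventually by $n^3m\log m$. Neither randomization nor knowledge of the returned policy's cost improves these orders.

Two logarithmic gaps remain: the window $N<L<N\log^2N$, and the factor $\log n$ under policy feedback.

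The results also have limits of scope. They count calls to an exact black box, and the hard tasks have exponentially long episodes. They do not cover rules that inspect the solver's samples or value tables. The rules of Section 5 are not computationally efficient, and it would be interesting to attain the square-root law with polynomial work between calls.

## Appendix A.

In this appendix we prove Lemma 5. A circuit with signed coefficients reads the current index $t$ from a clock, looks up a word and computes the tail $\tau_t$. We remove its signs and cancel the information that this removal leaks. Finally, we alternate two copies, so that a copy affects the output only where its clock is valid.

### A.1 Three Tools

**Clock.** *Let $Z>1$, $A,A'>0$ and $T=f_1f_2f_3$. Put $\mu_j=AZ^{-j}+A'Z^jy$. For $y>0$, the function $\min_{0\le j\le T}\mu_j$ has a positive circuit with $O(1)$ gates, total fan-in $O(f_1+f_2+f_3)$ and weight at most $A+A'Z^T$.*

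*Proof.* As in (2), $\mu_j$ increases with the distance from $j$ to some real $j^*$. For $\Delta\mid T$, let $E_\Delta$ and $O_\Delta$ be the minima over the even and the odd multiples of $\Delta$ in $[0,T]$. They are attained at the ends of an interval $[i\Delta,(i+1)\Delta]$ nearest to $j^*$.

Put $S(p)=Z^p-Z^{-p}$. The term at distance $p$ from the even end of that interval equals
$$\frac{S(\Delta-p)\,E_\Delta+S(p)\,O_\Delta}{S(\Delta)}.$$
Indeed, both expressions are combinations of $Z^p$ and $Z^{-p}$, and they agree at $p=0$ and $p=\Delta$. The two coefficients are non-negative and sum to at most one.

Thus $E_{\Delta/f}$ and $O_{\Delta/f}$ are the minima of these combinations over $p=i\Delta/f$, for even and for odd $i\in[0,f]$. Start from $E_T=\mu_0$ and $O_T=\mu_T$, refine three times, and output $\min\{E_1,O_1\}$. ∎

**Interpolation.** *Let $H\ge2$. Let $f$ be defined on $J\le H$ closed intervals in $[0,H]$, separated by gaps of at least $1/H$. Suppose it is affine on each, with values and slopes bounded by $H$ in magnitude. Then $f$ is the difference of two minima of at most $2J$ affine functions, with coefficients of magnitude $H^{O(1)}$.*

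*Proof.* Fill the gaps linearly. The result is an affine function plus at most $2J-2$ terms $c_i(\xi-\xi_i)_+$ with $|c_i|\le4H^2$. The affine part together with the negative terms is concave, and so is minus the sum of the positive terms. ∎

**Removing signs.** *Consider a circuit with four inputs and arbitrary real coefficients, arranged in layers. Layer $i$ has $W_i$ gates. Each of their options reads only inputs and earlier layers, and has coefficients of total magnitude at most $\Lambda_i\ge1$. The last layer is a single gate $z_{\rm out}$. Then a positive circuit with the same numbers of gates and options computes*
$$z_{\rm out}+\sum_z\beta_z\,z,$$
*where $z$ ranges over the inputs and the other gates. The numbers $\beta_z\ge0$ depend only on the $W_i$ and $\Lambda_i$. Both $\sum\beta_z$ and the weight are at most $4\prod_i3W_i\Lambda_i$.*

*Proof.* Let $Y_0$ be the sum of the inputs. For the gates $z$ of layer $i$, define
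$$\hat z=z+\Lambda_iY_{i-1},\qquad Y_i=\Lambda_iY_{i-1}+\sum_{z\text{ in layer }i}\hat z .$$
Regard each $z$ as the formal combination $\hat z-\Lambda_iY_{i-1}$. By induction, for every input or gate $z$ up to layer $i$, both $Y_i+z$ and $Y_i-z$ are non-negative combinations of inputs and hatted gates.

An option $\sum w_zz$ in layer $i$ becomes, after adding $\Lambda_iY_{i-1}$,
$$\sum_z|w_z|\,(Y_{i-1}\pm z)+\Big(\Lambda_i-\sum_z|w_z|\Big)Y_{i-1}.$$
So the hatted gates form a positive circuit.

Coefficient by coefficient, $Y_{i-1}\pm z\le2Y_{i-1}$. Hence the weight of $Y_i$ is at most $(2W_i+1)\Lambda_i$ times that of $Y_{i-1}$. The claims about $\beta_z$ follow from $Y_i=(W_i+1)\Lambda_iY_{i-1}+\sum_{z\text{ in layer }i}z$. ∎

### A.2 Computing the Tail

Write each index $t<T$ as
$$t=(iC+j)b+p,\qquad 0\le i<R,\quad 0\le j<C,\quad 0\le p<b .$$
The word $(i,j)$ consists of the $b$ bits starting at $t_0=(iC+j)b$. Cut it into digits $a_0,\dots,a_{d-1}\in\{0,\dots,q-1\}$ of $\kappa$ bits each, so that bit $o$ of $a_r$ is $\sigma_{t_0+r\kappa+o}$. Define
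$$\omega_r=\sum_{r'\ge r}a_{r'}(2q)^{r-r'},\qquad \zeta=K^{t_0+b}\tau_{t_0+b},\qquad \nu_o(a)=\sum_{o\le o'<\kappa}\mathrm{bit}_{o'}(a)\,K^{o-o'}.$$
Then $\omega_r\in[a_r,a_r+\frac12]$ and $\omega_{r+1}=2q(\omega_r-a_r)$. The numbers $\zeta$, $\nu_o(a)$ and $K^t\tau_t$ lie in $[0,2]$.

Let $\lambda=1+1/T$. We build a circuit with affine options that maps $\xi=\lambda^t$ to $K^t\tau_t$. The possible inputs lie in $[1,3]$ and are at least $1/T$ apart.

- **Layer 1** computes $i$, $i^2$ and $\xi'=\lambda^{jb+p}$ from $\xi$, by interpolation on $R$ intervals.
- **Layer 2** computes $\lambda^p$ from $\xi'$, using $C$ intervals. It also computes each indicator $\mathbf 1[j=j']$, using at most three intervals.
- **Layer 3** computes $p$ and $p^2$ from $\lambda^p$, using $b$ intervals.
- **Layer 4** looks up $\omega_0$ and $\zeta$. Any table with $|M_{ij}|\le H$ can be read by one gate of fan-in $R$:
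$$M_{ij}=\min_{i'}\Big\{\sum_{j'}M_{i'j'}\mathbf 1[j=j']+2H(i'-i)^2\Big\}.\tag{3}$$
These options are affine in $i$, $i^2$ and the indicators.
- **Layer $5+r$**, for $0\le r<d$, computes $\omega_{r+1}$, $a_r$, $a_r^2$ and $\nu_0(a_r)$ from $\omega_r$, using $q$ intervals.
- **The output gate** has an option for each position $p'=r\kappa+o$ and each digit value $a$, namely
$$\nu_o(a)+\sum_{r'>r}K^{p'-r'\kappa}\nu_0(a_{r'})+K^{p'-b}\zeta+2(p'-p)^2+2(a-a_r)^2 .$$

The option with $p'=p$ and $a=a_r$ equals $K^t\tau_t\le2$. All others are at least 2, so the output is correct.

There are $O(C+d)$ gates, with total fan-in $O(R+C+bq)$. The $d$ decoding layers have constant width and coefficients $q^{O(1)}$. The other five layers have widths and coefficient sums $(Tq)^{O(1)}$. These bounds hold uniformly in $\sigma$ and $K$, and we use them to fix the $\Lambda_i$ independently of both.

### A.3 Cancelling the Leak

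Introduce inputs $x_1,\dots,x_4$. Replace the constant $1$ by $2x_1-x_2$, and replace $\xi$ by $2x_3-x_4$. Say that the inputs *show* $t$ if
$$2x_1-x_2=K^{-t},\qquad 2x_3-x_4=K^{-t}\lambda^t .$$
In that case, by homogeneity, every gate takes $K^{-t}$ times its value in A.2, and the output is $\tau_t$.

Now remove the signs, which adds $\sum\beta_zz$ to the output. The inputs and layers 1–3 contribute terms independent of $\sigma$. Layers $4,\dots,d+4$ contribute $K^{-t}\psi_{ij}$, where $\psi_{ij}$ depends on $\sigma$ and on the word $(i,j)$, **but not on the position $p$**. Also $|\psi_{ij}|\le2^{O(b+\log T)}$.

So the leak is itself a table. Build a second circuit from layers 1–3 and one gate (3) for the table $-\psi_{ij}$. Remove its signs too, again using bounds independent of $\sigma$ and $K$. Its added terms involve only the inputs and layers 1–3.

Let $V$ be the sum of $x_1$ and the outputs of the two positive circuits. There is an integer $B=2^{O(b+\log T)}$, independent of $\sigma$ and $K$, such that:

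**(a)** $V$ has weight at most $B/15$, and $V\ge x_1$ on non-negative inputs.

**(b)** If the inputs show $t<T$, then $V-\tau_t$ does not depend on $\sigma$.

### A.4 Assembling the Ladder

Set $K=(500B)^2$ and $\tilde K=K/\lambda$. For each parity $s\in\{0,1\}$, use four clocks to compute
$$\begin{aligned}
x_1&=\min_t\,(K^{-t}+K^ty),& x_2&=\min_t\,(K^{-t}+2K^ty),\\
x_3&=\min_t\,(\tilde K^{-t}+\tilde K^ty),& x_4&=\min_t\,(\tilde K^{-t}+2\tilde K^ty),
\end{aligned}$$
where $t$ ranges over $s,s+2,\dots,s+2T$. If all four minima are attained at the same $t$, these inputs show $t$. Feed them to a copy $V_s$ of $V$, and define
$$U_\sigma=\min\{V_0,\ V_1,\ K^Ty\}.$$

Since $\lambda^{2T+1}<15$, the $t$-th term of every clock is within a factor 15 of $\ell_t$. By (a), for $y>0$,
$$\min_{t\equiv s}\ell_t\le V_s\le B\min_{t\equiv s}\ell_t.\tag{4}$$
Property 1 follows from $\ell_t\ge y$ and the option $K^Ty$. Property 2 follows from $U_\sigma(y_t)\le2BK^{-t}$.

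For property 3, fix $\bar t<T$ and $y=K^{-2t^*}\ge y_{\bar t}$. The option $K^Ty$ is not minimal, because (4) gives $U_\sigma(y)\le2BK^{\bar t}y$. By (2), whenever $t'$ is closer to $t^*$ than $t''$ by at least $1/2$,
$$\ell_{t''}\ge\tfrac12\sqrt K\,\ell_{t'}=250B\,\ell_{t'}.\tag{5}$$
Fix a parity $s$, and let $t$ be an index of that parity nearest to $t^*$. There are two cases, and which one holds does not depend on $\sigma$.

- *Either $|t-t^*|\le3/4$, or $t=0$ and $t^*<0$.* Then $t\le\bar t$, and every other index of parity $s$ is farther from $t^*$ by at least $1/2$. By (5) and $250>15^2$, all four clocks attain their minima at $t$. By (b), $V_s-\tau_0$ depends only on $\sigma_0,\dots,\sigma_{t-1}$.
- *Otherwise,* a neighbouring index of the other parity is closer to $t^*$ by at least $1/2$. By (4) and (5), $V_s>V_{1-s}$, so $V_s$ does not affect the output.

This proves property 3.

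The weight is at most $3BK^{2T+1}\le K^{4T}$. Since $bq\le dm$, replacing large gates by chains leaves $O(C+d+R/m)$ gates. Finally, $\log K=O(b+\log T)=O(b+\log(RC))$. ∎

## Appendix B.

In this appendix we prove Lemma 6. Rounding the parameters directly would not work, because arbitrarily small probabilities can matter. We round the ratios between the arcs of a reference flow instead.

**Flows.** Delete the states that cannot be reached from $s_I$. The transition graph is then strongly connected. Index the state–action pairs by $j$. A *flow* is a vector $x\ge0$ with
$$\sum_ax_{(s,a)}=\sum_jx_j\,\mathcal P(s|j)\qquad\text{for all }s.$$
In a unichain task, the flows are exactly the non-negative combinations of the per-episode visit counts of deterministic policies (Puterman, 1994, Section 8.8).

Suppose a function $f$ of the pairs has non-negative expected episode total under every policy. Let $J(s)$ be its least expected total from $s$ to the end of the episode. The function
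$$f(s,a)+\sum_{s'\ne s_I}\mathcal P(s'|s,a)J(s')-J(s)\mathbf 1[s\ne s_I]$$
is non-negative and has the same episode totals.

Apply this to $k$ and to $\rho^*k-r$, and call the results $k$ and $\Delta$. Let $\iota$ be the indicator of the pairs at $s_I$. Then
$$U(y)=\min_{x\ne0\text{ a flow}}\frac{\langle\Delta+y\iota,\,x\rangle}{\langle k,x\rangle}.$$
Let $X$ be the polytope of flows with $\langle k,x\rangle=1$. On $X$ we have $\langle\iota,x\rangle\le1$ and $\langle\Delta,x\rangle\le2$.

For each pair, take a point of $X$ that maximizes its coordinate, and let $\bar x$ be the average of these points. Then $x\le N\bar x$ for all $x\in X$. Also $\bar x>0$, because choosing actions uniformly at random gives a positive flow. An *arc* is a pair $e=(j,s')$ with $f_e=\bar x_j\mathcal P(s'|j)>0$. There are at most $N$ arcs.

**Types.** Put
$$\eta=\frac{\delta}{20n},\qquad \mu=\eta\varepsilon,\qquad \zeta=\frac{\eta\mu}{2N^2}.$$
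The *code* of $\xi\in[0,2]$ is "small" if $\xi<\zeta$, and $\lfloor(N/\eta)\ln\xi\rfloor$ otherwise. The type of a task records:

1. the list of its arcs, in non-increasing order of $f_e$;
2. the code of the ratio of each $f_e$ to its predecessor in the list;
3. the codes of $\bar x_jk_j$, $\bar x_j\iota_j$ and $\bar x_j\Delta_j$ for every $j$.

There are at most $(N+1)^N$ lists. There are at most $4N$ codes, each with $(NL/\delta)^{O(1)}$ possible values. This gives the stated number of types.

**Transferring a flow.** Take two tasks of the same type, and mark the second with primes. Let $x\in X$ attain $U(y)$, and put $z_j=x_j/\bar x_j+\mu\in[\mu,2N]$. For $e=(j,s')$, let $F_e=z_jf_e$ and $F'_e=z_jf'_e$. Since $x+\mu\bar x$ is a flow, $F$ carries the same amount in both directions across every cut.

Fix a cut, let $A$ be that amount, and let $e_0$ be the first arc in the list that crosses the cut in either direction. Then $A\ge\mu f_{e_0}$. For any crossing arc $e$, either all the codes from $e_0$ to $e$ are integers, or one of them is small. In both cases,
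$$\Big|\frac{f'_e}{f'_{e_0}}-\frac{f_e}{f_{e_0}}\Big|\le2\eta\frac{f_e}{f_{e_0}}+\zeta .$$
Multiply by $z_j$ and sum over one direction. The terms in $\zeta$ total at most $2N^2\zeta=\eta\mu\le\eta A/f_{e_0}$. So the amount that $F'$ carries in each direction is within a factor $1\pm3\eta$ of $Af'_{e_0}/f_{e_0}$. The two amounts therefore differ by a factor of at most $\exp(7\eta)$.

Let $p$ be the stationary vector of the irreducible continuous-time chain with rates $F'$, scaled so that $\min p=1$. Then
$$x'_{(s,a)}=p(s)\,z_{(s,a)}\,\bar x'_{(s,a)}$$
is a flow of the second task. Sort the states so that $p_1\ge p_2\ge\cdots$, and let $S$ consist of the first $i$. Stationarity gives
$$p_i\,F'(S\to S^c)\le p_{i+1}\,F'(S^c\to S).$$
Hence $p_i/p_{i+1}\le\exp(7\eta)$, and so $\max p\le\exp(7n\eta)$.

**Comparing the gaps.** For $0\le y\le1$, the codes in item 3 give
$$\langle\Delta'+y\iota,x'\rangle\le\exp(7n\eta)\big[\exp(\eta)(U(y)+3\mu)+4N^2\zeta\big]\le\exp(8n\eta)\,(U(y)+4\mu)$$
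and
$$\langle k',x'\rangle\ge\exp(-\eta)\,(1+\mu-2N^2\zeta)\ge\exp(-\eta).$$
Therefore
$$U'(y)\le\exp(9n\eta)\,(U(y)+4\mu)\le(1+\delta)U(y)+\delta\varepsilon .$$
This proves the lemma when $U'(y)\ge U(y)$. Otherwise, exchanging the tasks gives $U(y)-U'(y)\le\delta(U'(y)+\varepsilon)\le\delta(U(y)+\varepsilon)$. ∎
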